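# Routing Games without Strong Dispute Wheels: Almost-Sure Termination and Tight Bounds for Random Better Replies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brihaye, Geeraerts, Hallet, Monmege and Quoitin model interdomain routing by one target games. They show that concurrent better replies can terminate only in games with no *strong dispute wheel*, and they propose to study the dynamics as uniform Markov chains. We determine how much their condition guarantees. First, a one target game has no strong dispute wheel if and only if each of its subgames has exactly one stable routing. In that case random better and best replies terminate almost surely. Second, we construct games showing how slow this termination can be. Among games with no strong dispute wheel, $N$ players and out-degree at most $\Delta$, where $2\le\Delta\le N$, the worst-case expected number of better-reply steps is $N^{\Theta(N)}$ for sequential updates and $\Delta^{\Theta(N^2)}$ for concurrent updates. The lower bounds hold for next-hop preferences with filtered routes, from every profile other than the equilibrium. For $\Delta=2$, the same tight bounds hold for best replies.

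## 1 Introduction

Interdomain routing can be viewed as a game on a graph. Each network chooses a neighbour to which it forwards traffic, ranks the resulting paths to the destination, and changes its choice when a better path appears. One would like to tell from the structure of the game whether this process settles, where, and after how long.

The basic obstacle is a ring of $k$ networks. Each has its own link to the destination, prefers the link of its clockwise neighbour, and accepts no other path. In a stable state the two behaviours must alternate around the ring. There are thus two stable states when $k$ is even, and none when $k$ is odd.

Griffin, Shepherd and Wilfong [7] generalised this example to *dispute wheels*, whose paths may overlap freely. They proved that a network with no dispute wheel converges to a unique stable state. Cittadini et al. [3] showed that excluding a more special pattern, the *dispute reel*, is enough for convergence, and convergence implies uniqueness by a theorem of Sami et al. [11].

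Wheels that really have the shape of a ring have served in the opposite direction, as witnesses of divergence. This is the role of the *dispute rings* of Feamster et al. [6], and of the closely related *strong dispute wheels* (SDW) of Brihaye et al. [2]. The latter authors prove that termination of concurrent better replies requires the absence of an SDW [2, Theorem 13]. They end by suggesting that fairness be replaced with uniformly random updates.

We ask how far this necessary condition is also a sufficient one. We work in the model of [2], where edges are directed and players see the current forwarding paths. In Section 3 we prove that the absence of an SDW is *equivalent* to having exactly one stable routing in every subgame (Theorem 3). Overlapping wheels are therefore irrelevant to the existence and uniqueness theorem of [7]. The proof uses a symmetry of minimal counterexamples that comes from the theory of unique sink orientations and Boolean networks [1, 10, 12].

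In Section 4 we deduce almost-sure termination, with explicit bounds (Theorem 7). The qualitative step from unique equilibria in subgames to reachable equilibria is due to Fabrikant, Jaggard and Schapira [5], and we give a quantitative version of it. Engelberg and Schapira [4] prove reachability of equilibria for other classes of routing games.

In Section 5 we construct games that match the better-reply bounds, up to the constant in the exponent (Theorem 10). The worst-case expected numbers of steps are as follows, for $2\le\Delta\le N$.

| Excluded pattern | Sequential better replies | Concurrent better replies |
|---|---|---|
| dispute wheel (Remark 9) | at most $N^2\Delta$ | at most $N^2\Delta$ |
| strong dispute wheel | $N^{\Theta(N)}$ | $\Delta^{\Theta(N^2)}$ |

With out-degree two, convergence can thus take $2^{\Theta(N^2)}$ steps, although there are at most $2^N$ profiles and an equilibrium is never more than $N$ steps away.

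The closest earlier lower bound is that of Morris [9]. He showed that the sequential random walk can take factorial time on unique sink orientations arising from linear complementarity problems. Our sequential bound shows that the same order is reached by routing games with next-hop preferences. The concurrent rule is known on cubes as Random-Jump, and has been studied on acyclic orientations [8], where it makes at most $2^N$ steps. We know of no earlier $2^{\Omega(N^2)}$ bound for it.

A few auxiliary proofs are given in the Appendix.

## 2 Preliminaries

**One target games.** A *one target game* (1TG) $\mathcal G$ is played on a finite directed graph $(V,E)$ without self-loops. The *target* $\bot$ is the only state with no successor, and every other state is a *player*.

The game specifies a set of permitted paths, which we call *routes*. Routes are simple paths ending in $\bot$. The trivial path $\bot$ is a route, and every suffix of a route is a route. The second state of a path is its *next hop*.

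Each player $v$ has a total preorder $\preceq_v$ on the maximal paths from $v$. All non-routes are equivalent and are strictly worse than all routes. Routes with different next hops are never equivalent. The game has *next-hop preferences* (it is an N1TG in [2]) if routes of a player with the same next hop are always equivalent.

A *subgame* is obtained by deleting edges while leaving each player at least one successor. The routes and preferences on the remaining paths are unchanged. The game itself counts as a subgame.

**Dynamics.** A *profile* $\sigma$ chooses a successor $\sigma(v)$ for each player $v$. The *outcome* of $v$ is the path that follows $\sigma$ from $v$. The *offer* of an edge $(v,w)$ is the outcome that $v$ would get if he alone switched to $w$. The edge is *improving* if its offer is strictly better for $v$ than his outcome. An *equilibrium* is a profile with no improving edge.

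We use the four positional dynamics of [2].

- In $\mathsf{P1}$, one player switches to an improving edge.
- In $\mathsf{PC}$, each player of a non-empty set does so, simultaneously.
- In $\mathsf{bP1}$ and $\mathsf{bPC}$, a player who switches must in addition take his best offer.

When all out-degrees are at most two, $\mathsf{bP1}=\mathsf{P1}$ and $\mathsf{bPC}=\mathsf{PC}$.

As proposed in [2, Section 6], we turn each dynamics into a Markov chain by choosing the next profile uniformly among the successors of the current one. We write $T$ for the number of steps until an equilibrium is reached.

**Stable routings.** A player who is offered no route is indifferent between his edges. We therefore count equilibria by the routes they produce, as in [7]. The *routing* $\rho_\sigma$ maps each state to its outcome if this is a route, and to a symbol $\varepsilon$ otherwise.

A map $\rho$ from states to routes or $\varepsilon$ is a *stable routing* if $\rho(\bot)=\bot$ and, for every player $v$,

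$$\rho(v)=\text{the best route of the form } v\,\rho(w) \text{ with } (v,w)\in E,\ \rho(w)\ne\varepsilon, \tag{1}$$

where $\rho(v)=\varepsilon$ if there is no such route. A profile $\sigma$ *follows* $\rho$ if $\sigma(v)$ is the next hop of $\rho(v)$ for every player with $\rho(v)\neq\varepsilon$.

**Lemma 1.** *A profile $\sigma$ is an equilibrium if and only if $\rho_\sigma$ is stable. If $\sigma$ follows a stable routing $\rho$, then $\rho_\sigma=\rho$.*

**Dispute wheels.** A *dispute wheel* is a cyclic sequence of routes $\pi_1,\dots,\pi_k$ such that the first player of each $\pi_i$ strictly prefers to $\pi_i$ some route that has $\pi_{i+1}$ as a proper suffix. The disjointness conditions added in [2] give the following notion.

**Definition 2.** A *strong dispute wheel* consists of a simple cycle $C$, distinct *pivots* $u_1,\dots,u_k$ occurring in this order on $C$, with $k\ge2$, and a route $\pi_i$ from each $u_i$, called its *spoke*. We require, with indices modulo $k$, that:

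1. $\pi_i$ meets $C$ only in $u_i$, and two spokes that share a state coincide from that state on;
2. $u_i$ strictly prefers to $\pi_i$ the path that follows $C$ to $u_{i+1}$ and continues with $\pi_{i+1}$.

An SDW of a subgame is an SDW of the whole game.

## 3 Strong dispute wheels: the obstructions to unique solvability

**Theorem 3.** *A 1TG has no SDW if and only if each of its subgames has exactly one stable routing.*

The main step concerns games of out-degree at most two, whose profiles form a cube. Let $f\colon\{0,1\}^I\to\{0,1\}^I$. A *face* is obtained by fixing some coordinates and leaving the others *free*. A *sink* of a face is a point $x$ of it with $f_v(x)=x_v$ for every free coordinate $v$. We write $\bar x$ for the complement of $x$.

The next lemma is known ([1, Corollary 6]; see also [10]). We include a proof in the Appendix.

**Lemma 4.** *If every proper face has exactly one sink and the whole cube does not, then $f(\bar x)=\overline{f(x)}$ for all $x$.*

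In a routing game, this symmetry forces a ring.

**Lemma 5.** *Let $\mathcal G$ be a 1TG of out-degree at most two. If $\mathcal G$ does not have exactly one stable routing, then it has an SDW.*

*Proof.* By passing to a subgame, we may assume that every proper subgame of $\mathcal G$ has exactly one stable routing. Let $I$ be the set of players of out-degree two. We identify profiles with points of $\{0,1\}^I$, and subgames with faces.

Fix a vector $t\in\{0,1\}^I$ of default edges. Let $f_v(x)$ be the edge of $v$ with the better offer at $x$, or $t_v$ if neither offer is a route. The sinks of a face are the equilibria of the corresponding subgame in which every free player without a route uses his default edge. By Lemma 1, there is exactly one such sink for each stable routing of the subgame. Hence $I\neq\emptyset$, and Lemma 4 gives

$$f(\bar x)=\overline{f(x)}\qquad\text{for every profile } x \text{ and every choice of } t. \tag{2}$$

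We first claim that *every $v\in I$ is offered a route at every profile*. If $v$ is offered none at $x$, then $f_v(x)=t_v$, so $f_v(\bar x)=1-t_v$ for every $t$. This is impossible, since $f_v(\bar x)$ either equals $t_v$ or does not depend on $t$.

Call a route from $v\in I$ *short* if it contains no other player of $I$. A short route is determined by its first edge and is offered at every profile. No player has two short routes, since $f_v$ would then be constant, contrary to (2). So there is a profile $x$ in which no player of $I$ uses the first edge of a short route.

Consider a route offered to $v\in I$ at $x$. It ends with a short route of its last player in $I$. By the choice of $x$, this player is $v$ himself. By the claim, each $v\in I$ therefore has a short route $\pi_v$, and it is the only route offered to him at $x$. This means that $f(x)=\bar x$, and (2) yields $f(\bar x)=x$.

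At $\bar x$, then, every $v\in I$ holds $\pi_v$ and strictly prefers his other offer. That offer is a route which is not short. It follows $x$ from $v$ to the next player $g(v)\in I\setminus\{v\}$, and continues with $\pi_{g(v)}$.

Let $u_1,\dots,u_k$ be a cycle of the map $g$, so that $k\geq2$. Following $x$ from $u_1$ traces a simple cycle $C$ through $u_1,\dots,u_k$ in this order. The inner states of the routes $\pi_{u_i}$ have a single successor and lead to $\bot$ in every profile. They are thus not on $C$, and two of these routes coincide once they meet. We have found an SDW. ∎

Larger out-degrees are handled by the usual device of splitting a choice into binary choices.

**Lemma 6.** *For every 1TG with no SDW, there is a 1TG of out-degree at most two that has no SDW and has the same number of stable routings.*

*Proof of Theorem 3.* If the game has no SDW, then neither has any subgame, and Lemmas 5 and 6 apply.

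Conversely, take an SDW with as few pivots as possible. Let the players on its cycle and spokes keep only the edges of the cycle and spokes, and let every other player keep one edge. In this subgame only the pivots have a choice.

The offer to $u_i$ along $C$ either loops forever or leaves $C$ by the spoke of another pivot $u_j$. If $j=i+1$, it is better than $\pi_i$. If $j\ne i+1$, it is worse than $\pi_i$: ties are excluded, and if it were better we could drop the pivots between $u_i$ and $u_j$ and obtain an SDW with fewer pivots.

So a profile is an equilibrium exactly when, for every $i$, the pivot $u_i$ uses $C$ if and only if $u_{i+1}$ uses his spoke. The subgame has two stable routings if $k$ is even, and none if $k$ is odd. ∎

## 4 Random dynamics: upper bounds

**Theorem 7.** *Let $\mathcal G$ be a 1TG with no SDW, $N$ players and out-degree at most $\Delta$. From every profile, each of the four dynamics almost surely reaches an equilibrium, and all equilibria have the same routing. Moreover, with $K=\binom{N+\Delta-1}{N}-1\le(N+1)^{\Delta-1}$, the expectation of $T$ is at most*

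$$N(N\Delta)^N \text{ for } \mathsf{P1},\qquad N\Delta^{N^2} \text{ for } \mathsf{PC},\qquad KN^K \text{ for } \mathsf{bP1},\qquad K2^{NK} \text{ for } \mathsf{bPC}.$$

The proof rests on a bound on the distance to an equilibrium. The idea of freezing a player who has reached his equilibrium strategy comes from [5, Theorem 3.1].

**Lemma 8.** *Let $\mathcal G$ be a 1TG with no SDW and out-degree at most $\Delta$, in which at most $k$ players have several successors. From every profile, some $\mathsf{bP1}$ path reaches an equilibrium in at most $D(k,\Delta)=\binom{k+\Delta-1}{k}-1$ steps.*

*Proof.* Call a player *active* if he has several successors. We use induction on $k+\Delta$. If no player is active, and in particular if $k=0$ or $\Delta=1$, there is nothing to prove. Otherwise, fix an equilibrium $\tau$, which exists by Theorem 3 and Lemma 1. The same two results give:

(∗) If a subgame contains the edges of $\tau$, then all its equilibria have routing $\rho_\tau$, and are therefore equilibria of $\mathcal G$.

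Suppose first that some active player $v$ currently plays $\tau(v)$. Delete his other edges. Best-reply steps of this subgame are best-reply steps of $\mathcal G$. By induction and (∗), $D(k-1,\Delta)$ steps suffice.

Suppose now that no active player does so. Delete the edge $(v,\tau(v))$ for every active $v$. By induction, the resulting subgame has a best-reply path from the current profile to one of its equilibria, of length at most $D(k,\Delta-1)$.

Follow this path, stopping as soon as a deleted edge is the best improving edge of its player in $\mathcal G$. Up to that point, every step is a best-reply step of $\mathcal G$. If we never stop, the last profile is an equilibrium of $\mathcal G$, because only deleted edges could be improving there and each player has at most one. If we stop, we take the deleted edge and are in the first case.

The total length is at most $D(k,\Delta-1)+1+D(k-1,\Delta)=D(k,\Delta)$. ∎

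*Proof of Theorem 7.* All equilibria have the same routing by Theorem 3 and Lemma 1. Lemma 8 gives a path of at most $K$ steps to an equilibrium for $\mathsf{bP1}$, and hence for $\mathsf{bPC}$.

For $\mathsf{P1}$ and $\mathsf{PC}$, apply the lemma to the subgame formed by the edges of the current profile and those of an equilibrium $\tau$. Together with (∗), this gives a path of at most $D(N,2)=N$ steps.

If an equilibrium is always within $\ell$ steps and every profile has at most $M$ successors, then each block of $\ell$ steps reaches an equilibrium with probability at least $M^{-\ell}$. Hence $\mathbb E\,T\le\ell M^\ell$. For the four dynamics we may take $M=N\Delta$, $\Delta^N$, $N$ and $2^N$ respectively. ∎

**Remark 9.** If $\mathcal G$ has no dispute wheel at all, the greedy construction of [7] gives $\mathbb E\,T\le N^2\Delta$ for all four dynamics (see the Appendix).

## 5 Three lines: matching lower bounds

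The proof of Theorem 7 simply waits for the chain to follow one particular path. For better replies, this estimate turns out to have the right exponent, up to a constant factor.

**Theorem 10.** *There is a constant $c>0$ such that, for all sufficiently large $N$ and all $2\le\Delta\le N$, some 1TG with $N$ players and out-degree at most $\Delta$ has the following properties. It has next-hop preferences, no SDW, and a single equilibrium. From every other profile,*

$$\mathbb E\,T\ge N^{cN}\ \text{ for } \mathsf{P1},\qquad \mathbb E\,T\ge \Delta^{cN^2}\ \text{ for } \mathsf{PC}.$$

*For $\Delta=2$, these bounds also hold for $\mathsf{bP1}$ and $\mathsf{bPC}$ respectively.*

**The construction.** For $n,d\ge1$ we define a game $\mathcal G_{n,d}$ with $6n+3d$ players and out-degree at most $d+1$. Indices are taken modulo 3.

There are three *lines* $L_0,L_1,L_2$. Each is a directed path of $2n$ players followed by $\bot$. Its first $n$ players are *upper*, its last $n$ players are *lower*, and its first player is its *head* $h_i$.

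Each line $L_i$ also comes with $d$ *relays*, which are further players whose only edge goes to $h_i$. Besides his *line edge*, every player on $L_i$ has a *side edge* to each relay of $L_{i-1}$. So a path that leaves $L_i$ always continues at the head of $L_{i-1}$.

A *detour* is a path that:

1. starts at a lower player of some line $L_i$ and leaves $L_i$ at once;
2. runs down $L_{i-1}$ and leaves it at an upper player, possibly its head;
3. runs down the whole of $L_{i-2}$ to $\bot$.

The routes are the suffixes of the detours. Thus every player on $L_i$ has his *straight* route, which stays on $L_i$. The other routes of a lower player are his detours. The other routes of an upper player leave $L_i$ at an upper player, possibly himself, and then run down the whole of $L_{i-1}$.

Routes are ranked by next hop. Upper players prefer their line edge to all side edges. Lower players prefer all side edges to their line edge. The side edges of a player are ranked in any fixed order.

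Let $\sigma^*$ be the profile in which all players on the lines use their line edges.

**Proposition 11.** *The game $\mathcal G_{n,d}$ has no SDW, and $\sigma^*$ is its only equilibrium.*

*Proof.* Suppose there is an SDW, with cycle $C$. Every simple cycle of the graph visits the three heads. So, for each $i$, the cycle $C$ runs down $L_i$ from $h_i$ to some player $z_i$, where it takes a side edge.

A pivot has at least two successors, so it lies on a line. Its spoke cannot leave that line, as it would then meet $C$ at another head. Hence all spokes are straight, and all pivots are among $z_0,z_1,z_2$.

Let $z_i$ be a pivot. He prefers a route through a side edge to his straight route. So *$z_i$ is lower*, and the preferred route is a detour. This detour follows $C$ to the next pivot and then goes straight. As it ends on $L_{i-2}$, the next pivot is $z_{i-2}$. As it leaves $L_{i-1}$ at $z_{i-1}$, *the player $z_{i-1}$ is upper*.

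The same reasoning applied to the pivot $z_{i-2}$ shows that $z_{i-3}=z_i$ is upper. This is a contradiction.

At $\sigma^*$, the upper players have their preferred next hop and no detour is offered. So $\sigma^*$ is an equilibrium. Every player holds a route in it, so by Theorem 3 it is the only one. ∎

We say that a player on a line is *off* if he uses a side edge.

**Example 12.** In $\mathcal G_{1,1}$, let $a_i$ and $b_i$ be the upper and the lower player of $L_i$. Suppose that only $b_1$ is off. The following are successive best replies: $a_1$ goes off, $b_2$ goes off, $b_1$ returns to his line, and $a_1$ returns to his line. Now only $b_2$ is off. By symmetry we obtain a cycle of twelve steps in which every player who has a choice moves.

So "almost surely" in Theorem 7 cannot be strengthened to "along every fair execution", even for next-hop preferences. This also shows that Theorem 14 of [2], which asserts fair termination for every N1TG without an SDW, needs a restriction on the permitted paths. Its proof splices two paths, and the spliced path need not be permitted. We do not use that theorem.

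**A potential that tends to grow.** The lines can be repaired only one player at a time, whereas a defect on one line invites many players to go off. We now make this precise.

A line is *complete* if none of its players is off. A profile is *mixed* if some line is complete and some line is not. In a mixed profile there is exactly one index $i$ such that $L_i$ is complete and $L_{i+1}$ is not. The profile is *armed* if some upper player of $L_{i+1}$ is off. For a mixed profile we put

$$\Phi=(\text{number of lower players who are off})+\begin{cases}3&\text{if the profile is armed,}\\0&\text{otherwise.}\end{cases}$$

Then $\Phi\geq1$ on mixed profiles. We also put $\Phi(\sigma^*)=0$.

A *repair* is a move in which the last off player of a line, the one nearest to $\bot$, returns to his line edge.

**Lemma 13.** *Let $\sigma$ be a mixed profile.*

1. *Every $\mathsf{PC}$ successor of $\sigma$ is mixed or equal to $\sigma^*$.*
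2. *At most two $\mathsf{P1}$ steps from $\sigma$ decrease $\Phi$, each by at most 3. A $\mathsf{PC}$ step decreases $\Phi$ by at most 4.*
3. *There is a set of at least $n-\Phi(\sigma)$ players, called eager, each with exactly $d$ improving edges, such that $\Phi$ increases by at least 1 in every $\mathsf{P1}$ step of an eager player, and in every $\mathsf{PC}$ step in which at least five eager players move.*

*Proof.* Let $L_i$ be complete and $L_{i+1}$ incomplete.

(1) The upper players of $L_i$ hold routes with their preferred next hop. The lower players of $L_i$ are offered no detour, since a detour needs $L_{i-2}=L_{i+1}$ to be complete. So nobody on $L_i$ can move, and $L_i$ stays complete.

(2) The line edge of a lower player offers a route only if the offer is straight. Hence a lower player can return to his line only by a repair.

Next, suppose that $\sigma$ is armed, and let $y$ be the last upper player of $L_{i+1}$ who is off. The next profile is still armed unless $y$ returns to his line. The offer of his line edge does not leave the line at an upper player, so it is a route only if it is straight. His return is therefore a repair too.

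Thus only repairs can decrease $\Phi$. There is at most one on $L_{i+1}$, and it costs at most 3. There is at most one on $L_{i+2}$, and it costs at most 1.

(3) Suppose that $\sigma$ is armed. The outcome of $h_{i+1}$ leaves $L_{i+1}$ at an upper player and runs down $L_i$. So every side edge of a lower player of $L_{i+2}$ offers a detour. Let the eager players be the lower players of $L_{i+2}$ who are not off. There are at least $n-\Phi(\sigma)$ of them, and all their side edges are improving. Each one who moves adds 1 to $\Phi$, while simultaneous repairs remove at most 4.

Suppose that $\sigma$ is not armed. Let the eager players be the $n$ upper players of $L_{i+1}$. Their outcomes leave $L_{i+1}$ at a lower player, so they are not routes. All their side edges offer routes, since $L_i$ is complete. If one of these players moves, the next profile is armed. This adds 3 to $\Phi$, while simultaneous repairs remove at most 2. ∎

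**Proposition 14.** *Let $n\ge128$ be even. Put $\lambda=(n/8)^{1/3}$ for $\mathsf{P1}$ and $\lambda=(d+1)^{n/16}$ for $\mathsf{PC}$. From every profile of $\mathcal G_{n,d}$ other than $\sigma^*$,*

$$\mathbb E\,T\ge\tfrac37\,\lambda^{n/2-4}.$$

*Proof.* Let $m=n/2$ and $W=\lambda^{-\Phi}$, and note that $\lambda\ge2$. Write $W'$ for the value of $W$ after one step. We first show that $\mathbb E\,W'\le W$ at every mixed profile with $\Phi\le m$. Such a profile has at least $m$ eager players.

For $\mathsf{P1}$, Lemma 13 bounds the sum of $W'/W-1$ over all successors by

$$2\lambda^3-m\,(1-1/\lambda)\le n/4-n/4=0.$$

For $\mathsf{PC}$, a uniform successor can be drawn as follows. Each player independently chooses uniformly among staying and taking one of his improving edges, and we condition on the event that somebody moves.

Fix $m$ eager players and put $q=d+1$. Before conditioning, each of them stays with probability $1/q$. So at most four of them move with probability at most $m^4q^{4-m}$. The conditioning removes an outcome that belongs to this event, so it does not increase its probability. Since $\lambda^4=q^{m/2}$ and $m\ge64$, Lemma 13 gives

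$$\mathbb E\,W'/W\le \lambda^{-1}+m^4q^{4-m}\lambda^4\le\tfrac12+m^4\,2^{4-m/2}\le1.$$

At a mixed profile with $\Phi>m$, we have $W'\le\delta$ for both dynamics, where $\delta=\lambda^{4-m}$. Hence $\mathbb E\,W'\le W+\delta$ at every mixed profile.

Start from a mixed profile. By Lemma 13(1), the chain stays mixed until time $T$. Summing the last inequality gives, for every $t$,

$$\Pr(T\le t)\le\mathbb E\,W_{\min(t,T)}\le\lambda^{-1}+\delta\,\mathbb E\min(t,T).$$

By Theorem 7 and Proposition 11, the left side tends to 1. Therefore $\mathbb E\,T\ge1/(2\delta)$.

It remains to treat a start in which no line is complete. Every non-straight route of a player on a line contains another line in full, so no such route is offered. The possible moves are then exactly the three repairs, and this remains so until some line is complete.

Under $\mathsf{P1}$, the first profile with a complete line is mixed. Under $\mathsf{PC}$, it can be $\sigma^*$ only if the previous profile had exactly one off player on each line. Such a profile has seven successors, six of which are mixed. So a mixed profile is reached with probability at least $6/7$, and $\mathbb E\,T\ge 3/(7\delta)$. ∎

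*Proof of Theorem 10.* Let $n$ be the largest even integer not exceeding $N/9$, and let $d=\min(\Delta-1,\lfloor N/9\rfloor)$. Then $6n+3d\le N$. Pad $\mathcal G_{n,d}$ to $N$ players by adding players whose only edge is a route to $\bot$. These players lie on no cycle and never move.

For large $N$ we have $n\ge\max(128,N/10)$ and $d+1\ge\min(\Delta,N/9)\ge\sqrt\Delta$. Propositions 11 and 14 now give the stated properties. For $\Delta=2$, best and better replies coincide. ∎

## 6 Perspectives

Three questions remain open. First, our best-reply bounds are tight only for out-degree two. Lemma 8 gives best-reply paths of polynomial length for each fixed $\Delta$, and we do not know whether such paths exist when $\Delta$ is unbounded.

Second, the routes of $\mathcal G_{n,d}$ have length up to linear in $n$. It would be useful to know the worst-case expected time when routes have bounded length.

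Finally, Theorem 3 proves that a stable routing exists without giving an efficient way to find it, and Theorem 10 shows that uniformly random updates are not one. Can the stable routing of a game with no SDW be computed in polynomial time from the ranked lists of routes?

## A Appendix to Sections 2 and 3

*Proof of Lemma 1.* Routes are simple and closed under suffixes. So the offer of $(v,w)$ at $\sigma$ is a route exactly when $\rho_\sigma(w)\neq\varepsilon$ and $v\,\rho_\sigma(w)$ is a route, and the two paths then coincide. The outcome of $v$ is the offer of his current edge. Hence $v$ has no improving edge exactly when $\rho_\sigma$ satisfies (1) at $v$.

Now let $\sigma$ follow a stable routing $\rho$. Induction on the length of $\rho(v)$ shows that $\rho_\sigma(v)=\rho(v)$ whenever $\rho(v)\ne\varepsilon$.

Suppose that a player with $\rho(v)=\varepsilon$ has a route as his outcome. Let $x$ be the last state of this route with $\rho(x)=\varepsilon$, and let $y$ be the next state. Then $x\,\rho(y)$ is a suffix of the route, and so is a route. This contradicts (1) at $x$. ∎

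*Proof of Lemma 4.* Put $s(x)=x\oplus f(x)$. Let the whole cube have $1+e$ sinks, where $e\neq0$. In particular $I\ne\emptyset$.

Let $F$ be a face with set of free coordinates $J$, and let $J'\subseteq J$. The points of $F$ at which $s$ vanishes on $J'$ are the sinks of the $2^{|J|-|J'|}$ subfaces of $F$ with free set $J'$. There are $2^{|J|-|J'|}$ such points, except when $J'=J=I$, in which case there are $1+e$.

Inclusion–exclusion now gives two facts. On a proper face, the restriction of $s$ to the free coordinates takes every value exactly once. On the whole cube, each vector with $j$ ones is taken by $s$ exactly $1+(-1)^je$ times.

These numbers are non-negative, so $e=\pm1$, and every value taken by $s$ is taken exactly twice. Two distinct points with the same value lie in no common proper face, so they are complementary. Thus $s(\bar x)=s(x)$ for all $x$, which is the claim. ∎

*Proof of Lemma 6.* Let $v$ be a player of $\mathcal G$ with successors $w_1,\dots,w_r$, where $r\ge3$. Form $\mathcal G'$ by adding a player $v'$, giving $v$ the successors $w_1$ and $v'$, and giving $v'$ the successors $w_2,\dots,w_r$.

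We identify each path of $\mathcal G$ with the path obtained by inserting $v'$ where needed. This defines the routes and preferences of the old players. A path $v'\pi$ is declared a route exactly when $vv'\pi$ is one, and $v'$ ranks these paths as $v$ does. Then $\mathcal G'$ is a 1TG.

The operation decreases $\sum_u\max(\operatorname{outdeg}(u)-2,\,0)$ by one. It is therefore enough to show that it preserves the number of stable routings and creates no SDW.

*Stable routings.* In $\mathcal G'$, equation (1) at $v'$ selects the best route through $w_2,\dots,w_r$. The value $\rho(v')$ occurs in only one other equation, that of $v$, which compares it with the route through $w_1$. Eliminating $\rho(v')$ gives exactly the equations of $\mathcal G$. So the stable routings of the two games are in bijection.

*Wheels.* Take an SDW of $\mathcal G'$, with cycle $C$. If $v'$ is not a pivot, erasing it from $C$ and from the spokes gives an SDW of $\mathcal G$.

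Suppose that $v'$ is a pivot, with spoke $\pi$ and preferred route $R$. Its only predecessor $v$ precedes it on $C$. The paths $v\pi$ and $vR$ are routes, and $v\pi\prec_v vR$. There are two cases.

- If $v$ is not a pivot, replace the pivot $v'$ by $v$, with spoke $v\pi$.
- If $v$ is a pivot with spoke $\pi_v$, then $\pi_v\prec_v v\pi\prec_v vR$, and we drop $v'$ from the pivots. Since $vR$ is simple, the pivot after $v'$ is not $v$, so at least two pivots remain.

In both cases, erasing $v'$ gives an SDW of $\mathcal G$. ∎

## B Appendix to Section 4

*Proof of Remark 9.* We grow a set $S$ of states that hold routes inside $S$ and will never move again, starting from $S=\{\bot\}$. A route from a player outside $S$ is *compatible* if, from its first state in $S$, it continues with the route held by that state. It is *direct* if, in addition, its next hop is in $S$. Direct routes are always offered, and every route offered to a player outside $S$ is compatible.

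If there is no compatible route, the profile is an equilibrium. Otherwise there is a direct route, since every compatible route ends with one.

Some player then has a direct route that is at least as good as all his compatible routes. Indeed, if not, each player with a direct route would strictly prefer to all his direct routes some compatible route that is not direct. That route has another direct route as a proper suffix, and iterating would produce a dispute wheel.

Fix such a player and such a route. Whenever he does not hold it, its first edge is his best improving edge. In each of the four dynamics he takes it with probability at least $1/(N\Delta)$ per step, and he never leaves it afterwards. We can thus add him to $S$ after at most $N\Delta$ steps in expectation. There are at most $N$ additions, so $\mathbb E\,T\le N^2\Delta$. ∎
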